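# Bandits with Concave Aggregated Reward of Several Hidden Values

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with concave aggregated reward (BCAR), each pull adds a hidden number to a running total, and the agent sees only an unknown concave function of that total. Yu et al. [2024] give algorithms that collect $(1-o(1))\mathrm{OPT}$. We ask how much can be collected when each pull adds to $d$ hidden totals, as when an advertisement reaches $d$ audiences that saturate separately. If the reward is a sum of $d$ concave functions, the best asymptotic fraction of OPT that can be guaranteed for every number of arms is exactly $1-(1-1/d)^d$. For an arbitrary monotone concave reward and $K$ arms, the best fraction is $1-1/e+\Theta(1/\min\{d,\log K\})$. We also determine the second term at both extremes: it is asymptotic to $1/(2ed)$ with many arms and to $1/(e\ln K)$ with many hidden totals.

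## 1 Introduction

The BCAR model of Yu et al. [2024] describes sequential decisions under diminishing returns. In its motivating example, each advertisement adds an unobserved amount of exposure, and the advertiser observes only the resulting popularity. The model assumes that exposure is a single number. One arm therefore has the largest mean throughout, and the difficulty is to recognize it while rewards shrink.

Advertisements usually reach several audiences in different proportions. Two advertisements can earn the same reward today although one is exhausting a small audience and the other is slowly covering all of them. By the time the difference shows, the pulls have been spent. We ask: **what fraction of OPT is attainable when the hidden value has $d$ coordinates?**

**Challenges.** (1) The agent has a single run, and no pull can be undone. (2) The usual analysis of greedy gives $1-1/e$ whatever $d$ is. Counting saturation events does not improve it, since a concave function can bend continuously. (3) If the audiences interact, marginal rewards can jump up as well as down, and greedy can fall below $1-1/e$.

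**Contributions.** Write $C_d=1-(1-1/d)^d$.

(1) With sufficiently many arms, no algorithm beats $C_d$, even when the values are deterministic and the reward function is additive and known (Theorem 1).

(2) A greedy algorithm attains $C_d$ for every additive reward function (Theorem 2). The guarantee of BCAR is thus the first term of the sequence $1,\ 3/4,\ 19/27,\dots$ The main tool is an inequality for arbitrary increasing paths (Lemma 2).

(3) For general concave rewards, we give an algorithm that beats $1-1/e$ by order $1/\min\{d,\log K\}$ (Theorem 3). We prove that this is optimal, with matching constants at both extremes (Theorem 4 and Corollary 1).

## 2 Problem Formulation and Preliminaries

There are $K\ge2$ arms and $T$ rounds. Arm $a$ has a distribution on $[0,1]^d$ with mean $\mu_a$. The function $f:\mathbb R_+^d\to\mathbb R_+$ is continuous, concave and nondecreasing, with $f(0)=0$. It is *additive* if $f(z)=\sum_i f_i(z_i)$. The distributions and $f$ are fixed in advance and unknown. Let $S_0=0$. In round $t$:

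- The agent pulls an arm, which generates an independent hidden vector $v_t$. Set $S_t=S_{t-1}+v_t$.
- The agent receives and observes $f(S_t)-f(S_{t-1})$.

Fix $\sigma\ge1$ and assume that $\max_a\mu_{a,i}\ge1/\sigma$ for each coordinate $i$. For $d=1$ this is the parametric condition of Yu et al. Our algorithms use neither $\sigma$ nor $d$, and our hard instances have $\sigma=1$.

**Attainable fraction.** Let $\mathrm{OPT}>0$ be the largest expected total reward of a sequence of $T$ arms. Define
$$\rho(K,d)=\liminf_{T\to\infty}\ \sup_{\text{algorithms}}\ \inf_{\text{instances}}\ \frac{\mathbb E f(S_T)}{\mathrm{OPT}},$$
where algorithms may be randomized. Define $\rho_{\rm add}(K,d)\ge\rho(K,d)$ in the same way for additive $f$. All our bounds also hold with $\limsup$.

For $x\in\mathbb R_+^K$, put $|x|=\sum_a x_a$ and $\phi(x)=f(T\sum_a x_a\mu_a)$. Let $y$ maximize $\phi$ subject to $|y|=1$. By Jensen's inequality, $\mathrm{OPT}\le\phi(y)$. Our algorithms are invariant under scaling of $f$, so in their analysis we take $\phi(y)=1$.

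To *move to* $x$ means to pull each arm $a$ until it has $\lfloor Tx_a\rfloor$ pulls. We draw the first $T$ values of every arm in advance, so the total reward after moving to $x$ is a function $Y(x)$.

| Notation | Description |
|---|---|
| $x$ | numbers of pulls, divided by $T$ |
| $\phi(x)$, $Y(x)$ | noiseless and observed total reward at $x$ |
| $y$ | best allocation, with $\phi(y)=1$ |
| $e_a$, $\mathbf 1$ | unit vector and all-ones vector |

**Definition 1.** The *good event* is that, for every arm, every coordinate and every $n\le T$, the sum of the first $n$ values is within $\sqrt{T\ln(2KdT)}$ of its mean.

**Lemma 1.** *The good event has probability at least $1-1/T$. On it, for every $u>0$ and every $x\ge u\mathbf 1$ with $|x|\le1$,*
$$|Y(x)-\phi(x)|\le\zeta:=\frac{2K\sigma}{u}\sqrt{\frac{\ln(2KdT)}{T}}.$$

*Proof.* The probability follows from Hoeffding's inequality and a union bound. Let $S$ be the hidden total at $x$, and let $Z=T\sum_a x_a\mu_a$. Then $|S_i-Z_i|\le2K\sqrt{T\ln(2KdT)}$ and $Z_i\ge Tu/\sigma$, so $(1-\zeta)Z\le S\le(1+\zeta)Z$. Now use monotonicity, $\phi(x)\le1$, and the inequalities $f(cZ)\le cf(Z)$ for $c\ge1$ and $f(cZ)\ge cf(Z)$ for $0\le c\le1$. □

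We first bound what any agent can collect.

**Theorem 1.** *If $d,M\ge2$ are integers and $K\ge M^{d-1}$, then*
$$\rho_{\rm add}(K,d)\le1-(1-1/M)(1-1/d)^d.$$
*In particular, $\rho_{\rm add}(2,2)\le7/8$.*

*Proof.* Put $\tau=1/d$ and $\beta_j=(1-\tau)^{j-1}$. Let $A_1$ be the set of all arms. For $j<d$, let $A_{j+1}$ be a uniformly random subset of $A_j$ of size $\lfloor|A_j|/M\rfloor$. The *depth* of an arm is the largest $k$ for which it lies in $A_k$. An arm of depth $k$ always generates $(\tau,\dots,\tau,1,0,\dots,0)$, with the $1$ in position $k$. Let
$$f(Ts)=\sum_{j<d}\beta_j\min\{s_j,\tau\}+\beta_ds_d .$$
Always pulling an arm of depth $d$ earns $1$, so $\mathrm{OPT}\ge1$.

Let $Tz_j$ count the pulls made so far in $A_j$, and let $z_{d+1}=0$. Then $s_j=z_j-(1-\tau)z_{j+1}$, so $\sum_{k\ge j}\beta_ks_k=\beta_jz_j$. As long as $z_j\le\tau$, the total reward is therefore
$$\sum_{i<j}\beta_i\min\{s_i,\tau\}+\beta_jz_j,$$
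which involves only $A_1,\dots,A_j$.

Fix the agent's random seed and put $m=\lfloor\tau T\rfloor$. By the last display, the first $m$ pulls in $A_j$ (all of them, if there are fewer) are determined by $A_1,\dots,A_j$. Hence the number $E_j$ of these pulls that fall in $A_{j+1}$ has mean at most $m/M$.

If every $A_j$ with $j<d$ is pulled at least $m$ times, then at least $m-E_j$ pulls have depth exactly $j$, for each $j<d$. Otherwise, at least $T-m\ge(d-1)m$ pulls fall outside $A_d$. In both cases, at the end,
$$T(1-z_d)\ge(d-1)m-\sum_{j<d}E_j.$$
Thus $\mathbb E[1-z_d]\ge(1-1/M)(1-\tau)-d/T$. The total reward is at most $1-\beta_d(1-z_d)$. Averaging over the seed shows that some fixed choice of the sets gives the claimed bound. □

## 3 Additive Case

For additive $f$, the marginal reward of every arm decreases with every pull. Greedy play can therefore be implemented by occasional probing.

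**Algorithm 1: Probe-Greedy**

Set $\theta=T^{-1/10}$, $u=\theta/K$, $\ell=\theta^2$, $\delta=\theta^3$ and $N=\lfloor(1-\theta)/(\ell+K\delta)\rfloor$.

- **Initial phase.** Move to $x_0=u\mathbf 1$. Then repeat the next two phases $N$ times, and play any remaining rounds arbitrarily.
- **Probing phase.** For each arm $a$ in turn, advance by $\delta e_a$. Let $\hat g_a$ be the observed gain divided by $\delta$.
- **Greedy phase.** Advance by $\ell e_{\hat a}$, where $\hat a$ maximizes $\hat g_a$.

**Key idea.** We charge each moment to the coordinates that earn reward during it, so that the charges $t_1,\dots,t_d$ sum to one. We then show that the missing reward is at most $\prod_i(1-t_i)$. The coordinates may take turns in any pattern. To handle this, we sample one level of each coordinate independently. The product becomes the expectation of a product that telescopes in the order in which the sampled levels are reached.

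**Lemma 2 (path inequality).** *Let $f(z)=\sum_{i=1}^df_i(z_i)$, where each $f_i$ is concave, nondecreasing and Lipschitz, with $f_i(0)=0$ and right derivative $g_i$. Let $z:[0,1]\to\mathbb R_+^d$ be a piecewise linear path, strictly increasing in every coordinate, with $z(0)=0$. Then for every $w\in\mathbb R_+^d$,*
$$I:=\int_0^1\max\Big\{\sum_ig_i(z_i(s))\,\dot z_i(s),\ \sum_ig_i(z_i(s))\,w_i\Big\}\,ds\ \ge\ C_d\,f(w).$$

*Proof.* We may assume $f(w)>0$ and, by continuity, that all $w_i>0$. Rescale so that $w=\mathbf 1$ and $f(\mathbf 1)=1$. Let $\lambda(s)$ be the integrand.

*Step 1: accounting for time.* Put $b_i=\min\{z_i(1),1\}$. Let $\gamma_i$ be the slope of the chord of $f_i$ over $[b_i,1]$, with $\gamma_i=0$ if $b_i=1$. By concavity,
$$\gamma_i\le f_i(1),\qquad \gamma_i\le g_i(z_i(s))\ \text{ for all } s. \tag{1}$$
Put $\Gamma=\sum_i\gamma_i$ and $H=\sum_i\gamma_i(1-b_i)=1-f(b)$. Let
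$$\lambda_0(s)=\sum_{i:\,z_i(s)<1}g_i(z_i(s))\dot z_i(s).$$
Then $\lambda_0\le\lambda$ and $\int_0^1\lambda_0=f(b)$. If $H=0$, we are done.

Otherwise $\lambda\ge\Gamma>0$ by (1). With $t_0=\int_0^1(1-\lambda_0/\lambda)$, we have
$$I-f(b)=\int_0^1(\lambda-\lambda_0)\ge\Gamma t_0.$$
So $1-I\le H-\Gamma t_0$, and we may assume $\Gamma t_0<H$. Define $b_i'=b_i+(1-b_i)\Gamma t_0/H\in[b_i,1]$. Then
$$\sum_i\gamma_i(b_i'-b_i)=\Gamma t_0,\qquad 1-I\le\sum_i\gamma_i(1-b_i'). \tag{2}$$

*Step 2: sampling levels.* Let $U_1,\dots,U_d$ be independent and uniform on $[0,1]$. Define a time $s_i$, a slope $X_i$ and a share $P_i\in[0,1]$ as functions of $U_i$:

| Case | $s_i$ | $X_i$ | $P_i$ |
|---|---|---|---|
| $U_i<b_i$ | $z_i^{-1}(U_i)$ | $g_i(U_i)$ | $X_i/\lambda(s_i)$ |
| $b_i\le U_i<b_i'$ | $2$ | $\gamma_i$ | $X_i/\Gamma$ |
| $b_i'\le U_i$ | $3$ | $\gamma_i$ | $0$ |

We have $\mathbb EX_i=f_i(1)$. A change of variables and (2) give
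$$\sum_i\mathbb EP_i=\int_0^1\frac{\lambda_0}{\lambda}+t_0=1.$$
By independence and the AM–GM inequality,
$$\mathbb E\prod_i(1-P_i)=\prod_i(1-\mathbb EP_i)\le(1-1/d)^d. \tag{3}$$

*Step 3: telescoping.* Order the coordinates by $s_i$, breaking ties arbitrarily. Let $R_i$ be the sum of $X_j$ over $j=i$ and all $j$ after $i$.

If $s_i\le1$, every such $j$ satisfies $X_j\le g_j(z_j(s_i))$. This follows from monotonicity of $g_j$ when $s_j\le1$, and from (1) otherwise. Hence $R_i\le\lambda(s_i)$. If $s_i=2$, then $R_i\le\Gamma$. In both cases $1-P_i\ge(R_i-X_i)/R_i$ whenever $R_i>0$. The product telescopes:
$$\prod_i(1-P_i)\ \ge\ \frac{\sum_{j:\,s_j=3}\gamma_j}{\sum_iX_i},$$
where the right side is read as $0$ if its numerator is $0$.

Take expectations. Independence, Jensen's inequality and (1) give
$$\mathbb E\prod_i(1-P_i)\ge\sum_{j:\,\gamma_j>0}(1-b_j')\,\mathbb E\frac{\gamma_j}{\gamma_j+\sum_{i\ne j}X_i}\ge\sum_{j:\,\gamma_j>0}\frac{(1-b_j')\gamma_j}{\gamma_j+1-f_j(1)}\ge\sum_j\gamma_j(1-b_j').$$
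Together with (2) and (3), this yields $1-I\le(1-1/d)^d$. □

**Theorem 2.** *For additive $f$, Algorithm 1 satisfies*
$$\frac{\mathbb Ef(S_T)}{\mathrm{OPT}}\ge C_d-O\Big(\sigma K^2T^{-1/10}\sqrt{\ln(2KdT)}\Big).$$
*Consequently, for every $d\ge1$,*
$$\inf_K\rho_{\rm add}(K,d)=\lim_{K\to\infty}\rho_{\rm add}(K,d)=1-(1-1/d)^d .$$

*Proof.* The bound is trivial if $N=0$. Otherwise, work on the good event and let $x_n$ be the position after $n$ repetitions.

Let $\nabla\phi$ be the vector of right partial derivatives. By additivity, it is a supergradient, and each entry is nonnegative and nonincreasing in $x$. Also $u|\nabla\phi(x_0)|\le\phi(x_0)\le1$. So the numbers $V_n=|\nabla\phi(x_n)-\nabla\phi(x_{n+1})|$ sum to at most $1/u$.

By Lemma 1, the probes between $x_n$ and $x_{n+1}$ satisfy
$$\partial_a\phi(x_{n+1})-2\zeta/\delta\le\hat g_a\le\partial_a\phi(x_n)+2\zeta/\delta.$$
Therefore, at every point $x$ of the segment from $x_n$ to $x_{n+1}$,
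$$\nabla\phi(x)\cdot(x_{n+1}-x_n)\ge\ell\,\partial_{\hat a}\phi(x)\ge\ell\big(\nabla\phi(x)\cdot y-V_n-4\zeta/\delta\big). \tag{4}$$

Let $x(s)$ interpolate linearly between the points $x(n/N)=x_n$, and put $z^0=Tu\sum_a\mu_a$. All coordinates of $z^0$ are positive, so $f(z^0+\cdot)-f(z^0)$ is Lipschitz. Apply Lemma 2 to this function, with
$$z(s)=T\sum_a(x_a(s)-u)\mu_a,\qquad w=N\ell T\sum_ay_a\mu_a.$$
The path is strictly increasing because every arm is probed in each repetition. Using (4) and $\phi(x_0+N\ell y)\ge N\ell$, we obtain
$$\phi(x_N)-\phi(x_0)+\ell/u+4\zeta/\delta\ \ge\ I\ \ge\ C_d\big(N\ell-\phi(x_0)\big).$$
Hence $f(S_T)\ge Y(x_N)\ge C_dN\ell-\ell/u-5\zeta/\delta$. Finally,
$$N\ell\ge1-\theta-K\theta-\theta^2,\qquad \ell/u=K\theta,\qquad \zeta/\delta=2\sigma K^2\theta\sqrt{\ln(2KdT)}.$$
This proves the first claim. The second follows from Theorem 1 for $d\ge2$, and from $\rho_{\rm add}\le1$ for $d=1$. □

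## 4 General Case

Greedy can fail without additivity. Take $\phi(x)=\min\{x_1,x_2\}+0.9x_3$. Whenever $x_1\ne x_2$, the steepest arm is arm 1 or arm 2. Following it earns about $1/2$, while arm 3 earns $0.9$.

**Key idea.** We average recent gradient estimates, which removes this oscillation. We also favor arms in proportion to how often they have already been pulled. If the currently good arms have many past pulls, those pulls are still valuable. If they have few, their counts grow exponentially, and a count can double only about $\log K$ times.

For $x\in[u,1]^K$ and $G\in\mathbb R^K$, define
$$W_x(G)=\max_{q\ge0}\Big\{G\cdot q-\frac12|q|^2-\frac\kappa2\sum_a\frac{q_a^2}{x_a}\Big\}.$$
The maximizer satisfies
$$q_a=\frac{x_a}{\kappa}(G_a-\lambda)_+,\qquad\lambda=|q|. \tag{5}$$
The penalty is $\kappa$-strongly convex, so $W_x$ has gradient $q$, and this gradient is $(1/\kappa)$-Lipschitz in $G$.

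**Algorithm 2: Threshold-Growth**

The parameters are $u\in(0,1/(2K)]$ and $\kappa\in(0,1]$. Set $\theta=T^{-1/10}$, $\alpha=\theta^2$ and $\delta=\theta^4$.

- **Initial phase.** Move to $x_0=u\mathbf 1$. If $Y(x_0)=0$, stop. Set $\ell=\theta^3/Y(x_0)$ and $G_{-1}=0$. Repeat the next two phases for $n=0,1,\dots$
- **Probing phase.** Draw a uniform arm $a$. Draw $U$ uniformly from $[0,\delta]^K$ and reset $U_a=0$. Move to $x_n+U$ and then to $x_n+U+\delta e_a$. Let $\hat g_n$ be $Ke_a/\delta$ times the gain of the second move. Set $G_n=(1-\alpha)G_{n-1}+\alpha\hat g_n$.
- **Growth phase.** Let $q_n,\lambda_n$ solve (5) at $(x_n,G_n)$. Put $x_{n+1}=x_n+\delta\mathbf 1+\ell q_n$. If $|x_{n+1}|+K\delta>1$, set $N=n$ and stop. Otherwise move to $x_{n+1}$.

After stopping, the agent plays arbitrarily.

In the analysis $T$ is large and $\varepsilon=\theta\ln T$. Implied constants in bounds involving $T$ may depend on $K,d,\sigma,u,\kappa$, but not otherwise on the instance.

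Let $\psi(x)$ be the average of $\phi$ over $x+[0,\delta]^K$. It is concave, nondecreasing and continuously differentiable. Put $D_n=1-\psi(x_n)$ and $n_0=\lceil\alpha^{-1}\ln T\rceil$. Unmarked sums over $n$ run over $n_0\le n<N$.

**Lemma 3.** *The following holds with probability $1-O(1/T)$. The total reward is at least $1-D_N-O(\varepsilon)$. If $D_N\ge1/10$, then $\lambda_n=\Omega(1)$ for $n_0\le n<N$, and the quantities*
$$\Delta_n=\ell\lambda_n,\qquad p_n=q_n/\lambda_n,\qquad h_n=G_n/\lambda_n$$
*satisfy $\sum_n\Delta_n=1-Ku-O(\varepsilon)$ and*
$$\ln\frac1{D_N}\ge\sum_n\Delta_n\frac{h_n\cdot p_n}{h_n\cdot(y-x_n)}-O(\varepsilon), \tag{6}$$
*with positive denominators.*

*Proof.* Condition on arm values in the good event. Then $\zeta/\delta=O(\varepsilon)$. Also $\ell=\Theta(\theta^3)$, since $u\le\phi(x_0)\le1$. On $\{x\ge u\mathbf 1,\ |x|\le1\}$, the right partial derivatives of $\phi$ lie in $[0,1/u]$. With Lemma 1, this gives the reward bound. It also shows that $\hat g_n$, $G_n$, $q_n$ and $W_n:=W_{x_n}(G_n)$ are nonnegative and $O(1)$. Each repetition advances by $O(\ell)$, so $N>n_0$.

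*Estimation.* If the probes observed $\phi$, the conditional mean of $\hat g_n$ would be exactly $\nabla\psi(x_n)$. Thus $\hat g_n=\nabla\psi(x_n)+\xi_n+O(\varepsilon)$, where the $\xi_n$ are bounded martingale differences, set to zero after stopping. There are at most $T$ repetitions. By Azuma's inequality, with probability $1-O(1/T)$, for all $n\le N$,
$$G_n=\sum_{m\le n}\alpha(1-\alpha)^{n-m}\nabla\psi(x_m)+O(\varepsilon),\qquad \sum_{m<n}q_m\cdot\xi_{m+1}=O(\sqrt{n\ln T}). \tag{7}$$

*Remaining reward.* For $m\le n$, concavity and $\psi(y)\ge1$ give
$$D_n\le D_m\le\nabla\psi(x_m)\cdot(y-x_n)+O(\ell(n-m)).$$
For $n\ge n_0$, the weights in (7) sum to at least $1-1/T$. Averaging with these weights, and using $\ell/\alpha=O(\theta)$, yields
$$D_n\le G_n\cdot(y-x_n)+O(\varepsilon). \tag{8}$$
Suppose $D_N\ge1/10$. Then (8) gives $\max_aG_{n,a}\ge1/20$, while (5) gives
$$\max_aG_{n,a}\le(1+\kappa/u)\lambda_n. \tag{9}$$
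So $\lambda_n=\Omega(1)$ and $N=O(1/\ell)$. The probes use $NK\delta=O(\theta)$ of the budget, the first $n_0$ repetitions use $O(\varepsilon)$, and $O(\ell)$ is left on stopping. This gives the value of $\sum_n\Delta_n$.

*Collected reward.* Replacing $x_n$ by $x_{n+1}$ changes $W_x(G_{n+1})$ by $O(\ell)$. Hence, by smoothness,
$$W_{n+1}\le W_n+\alpha\,q_n\cdot(\hat g_{n+1}-G_n)+O(\alpha^2+\ell).$$
Multiply by $\ell/\alpha$, sum, and use (7). For every $m<N$,
$$\sum_{n=m}^{N-1}\ell\,q_n\cdot G_n\le\sum_{n=m}^{N-1}\ell\,q_n\cdot\nabla\psi(x_{n+1})+O(\varepsilon)\le\sum_{n=m}^{N-1}(D_n-D_{n+1})+O(\varepsilon).$$
The last step uses concavity and monotonicity of $\psi$. The weights $1/D_n$ are nondecreasing and at most $10$, so summation by parts gives
$$\sum_n\frac{\ell\,q_n\cdot G_n}{D_n}\le\sum_n\frac{D_n-D_{n+1}}{D_n}+O(\varepsilon)\le\ln\frac1{D_N}+O(\varepsilon).$$
Now (8) gives (6). □

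**Theorem 3.** *With $k=\min\{d,K\}$,*
$$\rho(K,d)\ge1-\exp\Big(-\frac{2k}{2k-1}\Big).$$
*Moreover, as $K\to\infty$, uniformly in $d$,*
$$\rho(K,d)\ge1-\frac1e+\frac1{e\ln K}-O\Big(\frac{\ln\ln K}{\ln^2K}\Big).$$

*Proof.* Both bounds are below $0.9$, so we may assume $D_N\ge1/10$ and use (6). By (5),
$$p_{n,a}=\frac{x_{n,a}}\kappa(h_{n,a}-1)_+,\qquad|p_n|=1,\qquad x_{n+1}\ge x_n+\Delta_np_n. \tag{10}$$

*First bound.* Take $\kappa=u^2$. By (9) and (10), all entries of $h_n$ are at most $1+u$, and $h_n\cdot p_n\ge1$.

The gradients of $\psi$ lie in the cone generated by some $\nu_1,\dots,\nu_k\in[0,1]^K$, each having an entry equal to $1$. If $k=K$, take the unit vectors. Otherwise take $\nu_{i,a}=\mu_{a,i}/\max_b\mu_{b,i}$. Indeed, $\phi$ is differentiable almost everywhere, and its gradient has entries $T\mu_a\cdot g$ for a nonnegative supergradient $g$ of $f$. The gradient of $\psi$ is an average of such vectors.

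By (7), $h_n=\sum_i\gamma_{n,i}\nu_i+O(\varepsilon)$ with $\gamma_{n,i}\ge0$. Looking at the unit entry of $\nu_i$ shows that $\gamma_{n,i}\le1+2u$. Put
$$\pi_{n,i}=\frac{\gamma_{n,i}\,(\nu_i\cdot p_n)}{1+2u}.$$
Then $\pi_{n,i}\le\min\{\gamma_{n,i},\ \nu_i\cdot p_n\}$, and $\sum_i\pi_{n,i}\ge1-2u$ for large $T$. By (10), $\nu_i\cdot x_n\ge\sum_{n_0\le m<n}\Delta_m\pi_{m,i}$. Therefore
$$\sum_n\Delta_n\,h_n\cdot x_n\ge\frac12\sum_i\Big(\sum_n\Delta_n\pi_{n,i}\Big)^2-O(\varepsilon)\ge\frac{(1-2u)^2(1-Ku)^2}{2k}-O(\varepsilon).$$
Applying the Cauchy–Schwarz inequality in (6) gives
$$\ln\frac1{D_N}\ge\frac{(1-Ku)^2}{1+u-(1-2u)^2(1-Ku)^2/(2k)}-O(\varepsilon).$$
Let $T\to\infty$ and then $u\to0$.

*Second bound.* Fix $n$ and drop it from the notation. Let $m=\sum_{a:\,h_a>1}x_a$. By (10) and Cauchy–Schwarz,
$$h\cdot x\ge m+\kappa,\qquad h\cdot p=1+\kappa\sum_a\frac{p_a^2}{x_a}\ge1+\frac\kappa m.$$
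For $A,B>0$ we have $A/B\ge1+\ln A-\ln B\ge2+\ln A-B$. Also $\ln(1+\kappa/m)\ge\kappa/(m+\kappa)$. Hence
$$\frac{h\cdot p}{h\cdot(y-x)}\ge2-h\cdot y+(m+\kappa)+\frac\kappa{m+\kappa}\ge1+2\sqrt\kappa-(h\cdot y-1).$$
For every arm $a$, (10) also gives
$$\sum_n\Delta_n(h_{n,a}-1)\le\kappa\sum_n\frac{x_{n+1,a}-x_{n,a}}{x_{n,a}}\le\kappa\ln\frac1u+O(\varepsilon).$$
Average this with weights $y_a$ and substitute in (6):
$$\ln\frac1{D_N}\ge(1-Ku)(1+2\sqrt\kappa)-\kappa\ln\frac1u-O(\varepsilon).$$
Choose $u=1/(K\ln^2K)$ and $\sqrt\kappa=1/\ln(1/u)$. The right side is then at least $1+1/\ln(K\ln^2K)-3/\ln^2K-O(\varepsilon)$, which proves the claim. □

The next theorem shows that the dependence on $K$ cannot be improved.

**Theorem 4.** *(a) For all $K,d\ge2$,*
$$\rho(K,d)\le1-\frac1e+O\Big(\frac1{\min\{d,\ln K\}}\Big).$$
*(b) As $K\to\infty$ with $d\ge K$,*
$$\rho(K,d)\le1-\frac1e+\frac{1+o(1)}{e\ln K}.$$

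*Proof.* Both parts use one construction, with parameters $n,m,p,\tau$. Let $A_1$ be the set of all arms, and let $A_{j+1}$ be a uniformly random subset of $A_j$ of size $\lfloor p|A_j|\rfloor$. The parameters will ensure $|A_n|\ge m$. Put
$$\beta_j=(1-\tau)^{j-1},\qquad z_j=\sum_{a\in A_j}\min\{x_a,1/m\},\qquad D=\max_{j\le n}\beta_j(1-z_j).$$
The total reward is $1-D$, which is concave, nondecreasing and zero at the origin.

This instance is realized in dimension $K$ by the values $e_a$. When $m=1$, the caps never bind, and it is realized in dimension $n$ by the values $(\mathbf 1[a\in A_j])_{j\le n}$. Further coordinates can be given value $1$ and ignored by $f$. Spreading the pulls over $m$ arms of $A_n$ shows that $\mathrm{OPT}\ge1-m/T$.

Fix the agent's seed. For $t<T$, let $J(t)$ be the largest index attaining $D(t)$. For $i<j$, the ratio
$$\frac{1-z_i}{1-z_j}=1-\frac{z_i-z_j}{1-z_j} \tag{11}$$
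is nonincreasing in time, so $J$ is nondecreasing. If $J(t)=j$, a pull outside $A_j$ leaves $D$ unchanged, and any pull satisfies
$$D(t+1)\ge D(t)\Big(1-\frac1{T(1-z_j(t))}\Big). \tag{12}$$
Let $Z_j$ be the largest value of $z_j(t)$ at times with $J(t)=j$, or $0$ if there are none.

To bound $Z_j$, fix $c>0$ and $k\le n-j$. Run the agent on the reward obtained by omitting all indices above $j$ from the maximum. Let $x^*$ be the first allocation in that run with $z_j\ge c$, if there is one. It is determined by $A_1,\dots,A_j$.

If $Z_j\ge c$, the two runs agree up to a time at which $J=j$ and $z_j\ge c$. At that time $\beta_{j+k}(1-z_{j+k})\le\beta_j(1-z_j)$. By (11), this also holds earlier, at $x^*$. Since $(1-\tau)^k\ge1-k\tau$,
$$Z_j\ge c\quad\Longrightarrow\quad x^*\text{ exists and }z_{j+k}(x^*)\ge z_j(x^*)-k\tau. \tag{13}$$
Given $A_1,\dots,A_j$, the variable $z_{j+k}(x^*)$ has mean at most $p^kz_j(x^*)$. Its variance is at most $1/m$, because the membership indicators are negatively correlated.

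*(a)* Take $m=1$, $p=1/2$, $n=\min\{d,\lfloor\log_2K\rfloor\}$ and $\tau=8/n$. We may assume $n\ge16$. For $j\le n/2$, (13) and Markov's inequality give $\Pr[Z_j\ge2k\tau]\le2^{1-k}$ when $2k\tau\le1$. For larger $k$ this probability is zero. So $Q=\sum_{j\le n/2}Z_j^2$ has mean $O(1/n)$.

Suppose $Q\le1/4$, so that each of these $Z_j$ is at most $1/2$. Let $t'$ be the first time with $J>n/2$, or $T-1$ if there is none. At most $TZ_j+1$ pulls in $A_j$ are made while $J=j$. Using (12) and $1/(1-z)\le1+2z$ for $z\le1/2$, we get, as $T\to\infty$,
$$\ln(1/D(t'))\le1+2Q+o(1).$$
If $J(t')>n/2$, then $D(t')\le(1-\tau)^{n/2-1}\le e^{-3}$, a contradiction. Thus $t'=T-1$, and $D(T)\ge e^{-1}(1-4Q)-o(1)$. This last inequality is trivial when $Q>1/4$. Taking expectations proves (a).

*(b)* Fix $\eta\in(0,1/2)$ and put $L=\ln K$. Take
$$p=e^{-\eta},\quad n=\Big\lfloor\frac{(1-\eta)L}\eta\Big\rfloor,\quad m=\lceil L^5\rceil,\quad\tau=\frac{1+\eta}n,\quad c=\frac{(1+\eta)\tau}{1-p}.$$
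For large $K$, $|A_n|\ge K^\eta-1/(1-p)\ge m$. With $k=1$, the event in (13) requires a deviation of at least $(1-p)c-\tau=\eta\tau$ above the mean. By Chebyshev's inequality, $Z_j<c$ for all $j<n$, except with probability at most $n/(m\eta^2\tau^2)=O_\eta(L^{-2})$.

In that case, let $t'$ be the first time with $J=n$, or $T-1$ if there is none. By (12),
$$\ln(1/D(t'))\le\frac1{1-c}+O(1/T).$$
For large $K$ we have $\ln(1/\beta_n)\ge(n-1)\tau>1/(1-c)$, so $t'=T-1$ for large $T$. Letting $T\to\infty$,
$$\rho(K,d)\le1-e^{-1/(1-c)}+O_\eta(L^{-2})=1-\frac1e+\frac ce+O_\eta(L^{-2}).$$
As $K\to\infty$, $cL$ tends to $\dfrac{(1+\eta)^2\eta}{(1-\eta)(1-e^{-\eta})}$, and this tends to $1$ as $\eta\to0$. □

**Corollary 1.** *For $K,d\ge2$,*
$$\rho(K,d)=1-\frac1e+\Theta\Big(\frac1{\min\{d,\ln K\}}\Big).$$
*The last term is $\dfrac1{2ed}+O(d^{-2})$ when $K\ge d^{2d}$. It is $\dfrac{1+o(1)}{e\ln K}$ when $d\ge K\to\infty$.*

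*Proof.* Combine Theorems 3 and 4. For $K\ge d^{2d}$, use Theorem 1 with $M=d^2$. Both $(1-1/d)^d$ and $e^{-2d/(2d-1)}$ equal $e^{-1}(1-\frac1{2d})+O(d^{-2})$. □

## 5 Evaluation of the Bounds

We ran no simulations. The table evaluates the proved formulas when the number of arms is unrestricted. The optimal fraction for general $f$ lies between the two rows.

| $d$ | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Additive $f$, exact | 0.7500 | 0.7037 | 0.6723 | 0.6513 | 0.6321 |
| General $f$, guaranteed | 0.7364 | 0.6988 | 0.6708 | 0.6510 | 0.6321 |

A second hidden coordinate already costs a quarter of OPT. Allowing the coordinates to interact costs less than a further $0.014$.

## 6 Related Work

**Bandits with Concave Rewards.** Yu et al. [2024] introduced BCAR, the case $d=1$, and use faster convergence rates there than our $\tilde O(T^{-1/10})$. Agrawal and Devanur [2014] obtain vanishing regret with vector outcomes when the vectors are observed and the objective is known. The function in Theorem 1 is also known, so hiding the vectors alone causes the loss.

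**Rotting and Interacting Arms.** Sublinear regret is possible when each arm decays only through its own pulls [Levine et al., 2017; Seznec et al., 2019]. The closest impossibility result we know is due to Genalti et al. [2026]. They let pulls trigger decay along a graph, and prove learnability for disjoint cliques and non-learnability for general graphs. Our interaction model is different, and we determine the size of the unavoidable loss.

**Greedy Allocation.** The fraction $1-1/e$ is classical for continuous greedy [Vondrák, 2008]. It also appears in online allocation with diminishing returns [Kapralov et al., 2013; Devanur et al., 2019; Patton, 2025], and in submodular maximization over repeated episodes [Streeter and Golovin, 2008]. The standard argument gives Lemma 2 with $1-1/e$ in place of $C_d$, and it is the starting point of (6).

The expression $1-(1-1/k)^k$ is known when $k$ counts greedy steps [Nemhauser et al., 1978] or arrival batches [Feng and Niazadeh, 2021]. In Lemma 2 the path may change direction arbitrarily often, and $d$ counts the summands of the objective. We know of no earlier form of that lemma or of the $1/(e\ln K)$ term.

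**Borrowed Techniques.** Our hard instances combine the geometric weights of the classical tight example for greedy coverage with nested random sets in the style of Karp et al. [1990]. Algorithm 2 uses smoothing to estimate gradients from values [Flaxman et al., 2005] and averaged gradients [Mokhtari et al., 2018]. Multiplicative growth of the variables that pass a threshold comes from algorithms for positive linear programs [Luby and Nisan, 1993].

## 7 Conclusion

Vanishing relative regret in BCAR depends on the hidden value being a single number. With $d$ additive components, the optimal guarantee over all numbers of arms is exactly $1-(1-1/d)^d$. For general concave rewards, the advantage over $1-1/e$ has order $1/\min\{d,\log K\}$.

Three questions remain open: the exact fraction for non-additive rewards at fixed $d\ge2$, the leading constant when $d$ and $\log K$ are comparable, and the best rate of convergence in $T$.

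## References

[Agrawal and Devanur, 2014] S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.

[Devanur et al., 2019] N. Devanur, K. Jain, B. Sivan, and C. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. arXiv:1903.03944.

[Feng and Niazadeh, 2021] Y. Feng and R. Niazadeh. Batching and optimal multi-stage bipartite allocations. *ITCS*, 2021.

[Flaxman et al., 2005] A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[Genalti et al., 2026] G. Genalti, M. Mussi, N. Gatti, M. Restelli, M. Castiglioni, and A. M. Metelli. Bridging rested and restless bandits with graph-triggering: rising and rotting. *JMLR* 27, 2026.

[Kapralov et al., 2013] M. Kapralov, I. Post, and J. Vondrák. Online submodular welfare maximization: greedy is optimal. *SODA*, 2013.

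[Karp et al., 1990] R. Karp, U. Vazirani, and V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

[Levine et al., 2017] N. Levine, K. Crammer, and S. Mannor. Rotting bandits. *NeurIPS*, 2017.

[Luby and Nisan, 1993] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.

[Mokhtari et al., 2018] A. Mokhtari, H. Hassani, and A. Karbasi. Conditional gradient method for stochastic submodular maximization: closing the gap. *AISTATS*, 2018.

[Nemhauser et al., 1978] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.

[Patton, 2025] K. Patton. Online allocation with concave, diminishing-returns objectives. arXiv:2510.11266.

[Seznec et al., 2019] J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, and M. Valko. Rotting bandits are no harder than stochastic ones. *AISTATS*, 2019.

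[Streeter and Golovin, 2008] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.

[Vondrák, 2008] J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. *STOC*, 2008.

[Yu et al., 2024] Y. Yu, S. Zhang, S. Li, L. Zhang, W. Xie, and X.-Y. Li. Bandits with concave aggregated reward. *IJCAI*, pages 5398–5406, 2024.
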